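\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\rZ}{\mathrm Z}
\newcommand{\rU}{\mathrm U}
\newcommand{\rT}{\mathrm T}
\newcommand{\rB}{\mathrm B}
\newcommand{\Zad}{\mathrm Z_{\mathrm{ad}}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\CVaR}{CVaR}
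\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Hidden convexity of risk-averse Rockafellian relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rockafellian relaxation protects a risk-averse stochastic program from outliers by minimizing over both the control and a penalized perturbation of the probability law. The resulting objective is nonconvex, and in practice it is minimized by an alternating heuristic. For losses that are jointly convex in the control and the noise, we determine when eliminating the perturbation leaves a convex problem. For Gaussian noise and the $L^1$ penalty, this happens for all such losses exactly when no probability is allowed to more than double. That is the bound previously imposed in computations on empirical grounds. For the squared $L^2$ penalty, it happens for all such losses exactly when the law is $(-1)$-concave, a class that includes Cauchy laws. Both results hold for general law-invariant coherent risk measures, every penalty parameter, infinite-dimensional noise, and almost sure state constraints. For smooth losses and a strongly convex control cost, the alternating method converges linearly to the global minimizer. For tracking problems governed by linear partial differential equations (PDEs) with random data, it reaches the global minimum up to $O(\veps+N^{-1/2})$ when run on $N$ samples of which a fraction $\veps$ is adversarial. The constants do not depend on any dimension.
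\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Decisions that must perform acceptably in unfavorable circumstances are often computed by minimizing a measure of risk. Let $\xi$ be a random input with law $\bbP$, let $j(z,\xi)$ be the loss incurred by a control $z$, and let $f_0$ be a control cost. The problem is
\begin{equation}\label{eq:original}
\min_{z\in\Zad}\ f_0(z)+\cR[j(z,\xi)],
\end{equation}
where $\cR$ is, for instance, the Conditional Value-at-Risk $\CVaR_\beta$ \cite{RU}. In PDE-constrained optimization, $j$ involves the solution of a state equation, and $z$ and $\xi$ are functions \cite{KS}.

A risk measure concentrates on the tail of $\bbP$, which is also where corrupted data do the most damage. Rockafellian relaxation \cite{RCE,ACDR} is a form of distributionally optimistic optimization that lets the optimizer replace $\bbP$ by $(1+t)\bbP$ at a price. Antil, Bustos, Carney and Venegas \cite{ABCV} combined it with $\CVaR_\beta$. For perturbations of the density, their objective has the form
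\begin{equation}\label{eq:rock}
\Phi(z,t)=f_0(z)+\cR_{(1+t)\bbP}[j(z,\xi)]+\theta\,\cH(t),
\end{equation}
where $\cH$ is a penalty and $\theta>0$.

The $\Gamma$-convergence theory of \cite{ACDR,ABCV} concerns global minimizers of $\Phi$. However, $\Phi$ is not convex even when \eqref{eq:original} is, and optimistic problems are NP-hard in general \cite{JX}. General-purpose methods either find stationary points \cite{AD,LP} or rely on mixed-integer programming \cite{JX,MGM}. The computations in \cite{ACDR,ABCV} use the $L^1$ penalty and minimize alternately in $z$ and in $t$. They also impose the bound $t\le1$, which plays no part in their theory but was observed to improve the results. A theory for optimizing these bivariate objectives is left open in \cite[Section 7]{ABCV}.

Our first objective is to determine when the nonconvexity is only apparent. We consider losses that are jointly convex in $(z,\xi)$ and ask whether the reduced objective $z\mapsto\inf_t\Phi(z,t)$ is convex for all of them, when $f_0$ is convex. The answers are sharp, and they depend neither on $\cR$, nor on $\theta$, nor on the dimension.
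\begin{enumerate}
\item For Gaussian noise and the $L^1$ penalty with the bound $t\le\omega$, convexity holds \emph{if and only if $\omega\le1$} (Theorem~\ref{thm:gauss}). The bound found by experiment is thus the exact threshold.
\item For the squared $L^2$ penalty and an arbitrary law, convexity holds \emph{if and only if $\bbP$ is $(-1)$-concave} (Theorem~\ref{thm:power}). This class contains all log-concave laws. It also contains the Student laws with at least one degree of freedom, which arise by randomly inflating the variance of a Gaussian. For some of these, the unrelaxed risk of a quadratic loss is infinite at every control.
\item For the penalty $\|t\|_{L^q}^q$ with $q>1$, convexity holds for all log-concave laws \emph{if and only if $3/2\le q\le2$} (Corollary~\ref{cor:Lq}).
\end{enumerate}

Our second objective is to obtain a guarantee for the alternating method. In the first two settings, for smooth losses, the smoothed $\CVaR_\beta$ and a strongly convex control cost, it converges linearly to the global minimizer from every starting point. The guarantee is stable under arbitrary changes of the law, although convexity itself is not (Theorem~\ref{thm:adi}). In particular, it extends to finite samples containing adversarial outliers (Corollary~\ref{cor:sample}). We know of no earlier global optimality guarantee for the risk-averse relaxations of \cite{ABCV} at an arbitrary fixed $\theta$.

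The closest earlier work comes from convex geometry. For $\cR=\bbE$, relative entropy and a log-concave law, convexity of the reduced objective is Pr\'ekopa's theorem \cite{Pre73}. Liang and Yu \cite{LY} recently used that theorem to obtain convexity in the threshold variable of an entropy-regularized $\CVaR$ problem. Convexity of a quantile at a fixed level is classical in chance-constrained programming \cite{Pre95}. The sufficient conditions in (2) and (3) are instances of McCann's displacement convexity \cite{McC}, which was extended to log-concave reference measures on Hilbert spaces in \cite[Section 9.4]{AGS} and to negative concavity indices in \cite{Ohta}. We give a one-dimensional proof that works in Banach spaces, and we prove the converses for \eqref{eq:rock}. Result (1) lies outside that theory, and it is false for general log-concave laws. Its proof starts from Ehrhard's inequality \cite{Ehr}, used in the manner of Kwapie\'n \cite{Kwa}. The convergence proof adapts the usual analysis of majorization--minimization \cite{Mai}. A related link between transport inequalities and the EM algorithm appears in \cite{CJ}.

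Joint convexity is a real restriction. It holds for linear state equations with random sources, boundary values, initial values or targets, with or without convex state constraints. It also holds for energy-norm tracking with a random diffusion coefficient and for compliance design under random loads. It does not hold for $L^2$ tracking with a random operator, so the two numerical examples of \cite{ABCV} are not covered.

Section~\ref{sec:prelim} fixes notation and recalls the inequalities we use. Section~\ref{sec:relaxed} formulates the relaxed problem and reduces its perturbations to one dimension. The convexity theorems are proved in Section~\ref{sec:convexity}, and the alternating method is analyzed in Section~\ref{sec:adi}. Section~\ref{sec:cases} treats PDE-constrained problems, and Section~\ref{sec:conclusions} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

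Let $\rZ$ be a real vector space, $\Xi$ a separable Banach space, and $\bbP$ a Borel probability measure on $\Xi$ with expectation $\bbE$. Given $\lambda\in(0,1)$ and numbers or vectors $x_0,x_1$, we write $x_\lambda=(1-\lambda)x_0+\lambda x_1$. For sets $A_0,A_1\subset\Xi$, we write $A_\lambda$ for the closure of $(1-\lambda)A_0+\lambda A_1$.

\begin{assump}[Properties of the loss]\label{as:loss}
The function $j:\rZ\times\Xi\to[0,+\infty]$ is convex in the pair $(z,\xi)$, and $j(z,\cdot)$ is lower semicontinuous for every $z$.
\end{assump}

The word \emph{loss} always refers to such a function. A \emph{test loss} is a finite, continuous loss with $\rZ=\R$. The quantile function of $j(z,\cdot)$ is
\[
Q_z(v)=\inf\{x\in\R:\ \bbP(j(z,\cdot)\le x)\ge v\}\in[0,+\infty],\qquad v\in(0,1).
\]
It is nondecreasing and left-continuous. For real $x$, we have $Q_z(v)\le x$ if and only if $\bbP(j(z,\cdot)\le x)\ge v$.

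For nondecreasing functions $G,G'$ on $(0,1)$, each integrable or nonnegative, we write
\[
G\preceq G'\quad\Longleftrightarrow\quad \int_b^1G\le\int_b^1G'\quad\text{for all }b\in[0,1).
\]
This is the increasing convex order. The following fact is classical.

\begin{lemma}\label{lem:major}
Let $G\preceq G'$ be nondecreasing and integrable. If $g:\R\to[0,+\infty]$ is convex, nondecreasing and lower semicontinuous, then $g\circ G\preceq g\circ G'$.
\end{lemma}
\begin{proof}
For $c\in\R$,
\[
\int_b^1(G-c)_+=\max_{b'\in[b,1]}\int_{b'}^1(G-c)\le\int_b^1(G'-c)_+ .
\]
The function $g$ is an increasing limit of finite sums $w_0+\sum_iw_i(\,\cdot-c_i)_+$ with nonnegative coefficients. Monotone convergence gives the claim.
\end{proof}

\begin{definition}[Risk measure]\label{def:risk}
A risk measure is a map $\cR$ from nonnegative integrable quantile functions to $[0,+\infty]$ that is convex, nondecreasing for $\preceq$, and satisfies $\cR(c)=c$ for constants $c$. We set $\cR(G)=+\infty$ if $G$ is not integrable.
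\end{definition}

The constant $\int_0^1G$ precedes $G$ in the order $\preceq$, so
\begin{equation}\label{eq:mean}
\cR(G)\ge\int_0^1G .
\end{equation}
Examples are $\CVaR_\beta(G)=(1-\beta)^{-1}\int_\beta^1G$ for $\beta\in[0,1)$ and all suprema of mixtures of these. The latter form is Kusuoka's representation of law-invariant coherent risk measures \cite{Kus}. For $\beta\in(0,1)$ and $\delta>0$, the smoothed $\CVaR_\beta$ of \cite{KS,ABCV} is
\begin{equation}\label{eq:smoothed}
\inf_{\gamma\in\R}\Big\{\gamma+\int_0^1p_\delta(G-\gamma)\Big\},\qquad p_\delta(y)=\kappa\delta\ln(1+e^{y/\delta}),\quad\kappa=\frac1{1-\beta}.
\end{equation}
By Lemma~\ref{lem:major}, it is a risk measure up to an additive constant.

\begin{assump}[Properties of the penalty]\label{as:penalty}
The penalty is defined on $\rT=\{t\in L^1(\bbP):t\ge-1,\ \bbE t=0\}$ by $\cH(t)=\bbE\,\phi(1+t)$. Here $\phi:[0,\infty)\to(-\infty,+\infty]$ is convex and lower semicontinuous, $\phi(0)<\infty$, and $\phi(1)=0$.
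\end{assump}

Jensen's inequality gives $\cH\ge0$. We associate with $\phi$ the function
\begin{equation}\label{eq:h}
h(x)=\phi(0)+x\big(\phi(1/x)-\phi(0)\big)\quad(x>0),\qquad h(0)=\lim_{x\downarrow0}h(x).
\end{equation}
It is convex, nonincreasing and lower semicontinuous, hence right-continuous. For $x\in(0,1]$, the number $h(x)$ is the penalty for conditioning $\bbP$ on an event of probability $x$. Two families of penalties are of particular interest.
\begin{itemize}
\item The \emph{$L^1$ penalty with cap $\omega\in(0,\infty]$} has $\phi(r)=|r-1|$ for $r\le1+\omega$ and $\phi(r)=+\infty$ otherwise. Then $h(x)=2(1-x)$ for $(1+\omega)^{-1}\le x\le1$. The model computed in \cite[Section 6]{ABCV} has $\omega=1$.
\item The \emph{power penalty of order $q\ge1$} has $\phi(r)=(r^q-1)/(q-1)$ and $h(x)=(x^{1-q}-1)/(q-1)$. For $q=1$ we take $\phi(r)=r\ln r$, so that $h(x)=-\ln x$. For $q=2$ the penalty is $\|t\|^2_{L^2(\bbP)}$.
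\end{itemize}

For $s<0$ and $x_0,x_1>0$, let $M_s(x_0,x_1)=((1-\lambda)x_0^s+\lambda x_1^s)^{1/s}$, and let $M_0(x_0,x_1)=x_0^{1-\lambda}x_1^\lambda$.

\begin{definition}[$s$-concavity]
Let $s\le0$. The law $\bbP$ is $s$-concave if $\bbP(A_\lambda)\ge M_s(\bbP(A_0),\bbP(A_1))$ for all $\lambda\in(0,1)$ and all closed convex sets $A_0,A_1$ of positive probability. For $s=0$ we say log-concave.
\end{definition}

This notion is due to Borell \cite{Bor74,Bor75}, who states it for general sets. We need it only for convex ones. It becomes weaker as $s$ decreases. By \cite{Bor74,Bor75}, Gaussian laws and laws of convergent series with independent uniform coefficients are log-concave. Moreover, if $X$ is a centered Gaussian vector in $\Xi$ and $\chi^2_\nu$ is an independent chi-squared variable, the Student vector $X/\sqrt{\chi_\nu^2/\nu}$ has a $(-1/\nu)$-concave law.

Let $\cN$ be the standard normal distribution function. Ehrhard's inequality (\cite{Ehr}; see \cite[Section 4.2]{Bog} for infinite dimensions) states that for Gaussian $\bbP$, closed convex sets $A_0,A_1$ and real $y_0,y_1$,
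\begin{equation}\label{eq:ehrhard}
\bbP(A_i)\ge\cN(y_i)\ \ (i=0,1)\quad\Longrightarrow\quad\bbP(A_\lambda)\ge\cN(y_\lambda).
\end{equation}
These inequalities enter the convexity proofs only through the next lemma.

\begin{lemma}\label{lem:quantile}
Let $j$ be a loss.
\begin{enumerate}
\item If $\bbP$ is Gaussian, then $(z,y)\mapsto Q_z(\cN(y))$ is convex on $\rZ\times\R$.
\item If $\bbP$ is $s$-concave, then $Q_{z_\lambda}(M_s(v_0,v_1))\le(1-\lambda)Q_{z_0}(v_0)+\lambda Q_{z_1}(v_1)$ for all $v_0,v_1\in(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), put $v_i=\cN(y_i)$. In both cases we may suppose that $x_i=Q_{z_i}(v_i)$ is finite for $i=0,1$. The set $A_i=\{j(z_i,\cdot)\le x_i\}$ is closed and convex, and $\bbP(A_i)\ge v_i$. Assumption~\ref{as:loss} gives $A_\lambda\subset\{j(z_\lambda,\cdot)\le x_\lambda\}$. Now apply \eqref{eq:ehrhard} or the definition of $s$-concavity.
\end{proof}

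\section{The relaxed problem}\label{sec:relaxed}

\subsection{The reduced objective}

For $t\in\rT$, let $Q_{z,t}$ be the quantile function of $j(z,\cdot)$ under $\bbP_t=(1+t)\bbP$. The Rockafellian \eqref{eq:rock} is $\Phi(z,t)=f_0(z)+\cR(Q_{z,t})+\theta\cH(t)$. Minimizing it amounts to minimizing $f_0+W$, where
\begin{equation}\label{eq:W}
W(z)=\inf_{t\in\rT}\big\{\cR(Q_{z,t})+\theta\,\cH(t)\big\}.
\end{equation}
Linear interpolation of two perturbations is of no use in proving that $W$ is convex. We look for a different interpolation that works for all risk measures at once.

\begin{definition}[Interpolation property]
The pair $(\bbP,\cH)$ has the interpolation property if the following holds for every loss. Given $z_0,z_1\in\rZ$, perturbations $t_0,t_1\in\rT$ of finite penalty, and $\lambda\in(0,1)$, there is $\hat t\in\rT$ with
\begin{equation}\label{eq:interp}
\cH(\hat t)\le(1-\lambda)\cH(t_0)+\lambda\cH(t_1),\qquad
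Q_{z_\lambda,\hat t}\preceq(1-\lambda)Q_{z_0,t_0}+\lambda Q_{z_1,t_1}.
\end{equation}
\end{definition}

\begin{prop}\label{prop:convex}
If $(\bbP,\cH)$ has the interpolation property, then $W$ is convex for every loss, every risk measure and every $\theta>0$. The budgeted value $(z,a)\mapsto\inf\{\cR(Q_{z,t}):\cH(t)\le a\}$ is convex as well.
\end{prop}
\begin{proof}
By \eqref{eq:interp} and Definition~\ref{def:risk}, we have $\cR(Q_{z_\lambda,\hat t})\le(1-\lambda)\cR(Q_{z_0,t_0})+\lambda\cR(Q_{z_1,t_1})$. Combine this with the bound on $\cH(\hat t)$ and take infima over $t_0$ and $t_1$.
\end{proof}

\subsection{Reduction to one dimension}

A favorable perturbation only needs to relabel the quantile levels of the loss. We call $\ell:[0,1]\to[0,1]$ a \emph{level map} if it is absolutely continuous, $\ell(0)=0$, and $\ell'>0$ almost everywhere. Its inverse is then absolutely continuous too. Extend the inverse by the value $1$ on $[\ell(1),1]$ and let $\varrho_\ell$ be its derivative, a probability density on $(0,1)$. The substitution $y=\ell(v)$ and \eqref{eq:h} give
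\begin{equation}\label{eq:cost}
\cC(\ell):=\int_0^1\phi(\varrho_\ell(y))\,dy=\int_0^1h(\ell'(v))\,dv .
\end{equation}

\begin{lemma}\label{lem:level}
Let $j$ be a loss and $z\in\rZ$.
\begin{enumerate}
\item For every level map $\ell$ there is $t\in\rT$ with $Q_{z,t}=Q_z\circ\ell$ and $\cH(t)\le\cC(\ell)$.
\item Suppose that $t\in\rT$ and a level map $\ell$ satisfy
\begin{equation}\label{eq:dominate}
\bbP_t(A)\ge v\ \Longrightarrow\ \bbP(A)\ge\ell(v)\qquad\text{for all Borel sets $A$ and all }v\in(0,1).
\end{equation}
Then $Q_{z,t}\ge Q_z\circ\ell$.
\item For every $t\in\rT$ there is a level map $\ell$ that satisfies \eqref{eq:dominate} and $\cC(\ell)=\cH(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) On $(0,1)$ with Lebesgue measure, $Q_z$ has the law of $X=j(z,\cdot)$. Write the conditional expectation of $\varrho_\ell$ given $Q_z$ as $k(Q_z)$, and set $1+t=k(X)$. Then $t\in\rT$, and $\cH(t)\le\cC(\ell)$ by Jensen's inequality. For real $x$,
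\[
\bbP_t(X\le x)=\int_{\{Q_z\le x\}}\varrho_\ell=\int_0^{\bbP(X\le x)}\varrho_\ell .
\]
This is at least $v$ exactly when $\bbP(X\le x)\ge\ell(v)$. Hence $Q_{z,t}=Q_z\circ\ell$.

(2) If $x=Q_{z,t}(v)$ is finite, apply \eqref{eq:dominate} to $A=\{X\le x\}$.

(3) Let $\varrho$ be the nonincreasing rearrangement of $1+t$ on $(0,1)$. The map $y\mapsto\int_0^y\varrho$ is an absolutely continuous bijection from $[0,\bbP(t>-1)]$ onto $[0,1]$, with positive derivative almost everywhere. Its inverse $\ell$ is a level map with $\varrho_\ell=\varrho$, so $\cC(\ell)=\cH(t)$. The rearrangement inequality $\bbP_t(A)\le\int_0^{\bbP(A)}\varrho$ gives \eqref{eq:dominate}.
\end{proof}

\subsection{A necessary condition}

A steep loss forces the perturbed law onto a prescribed convex set. Convexity of $W$ therefore restricts the penalty for conditioning on such sets.

\begin{lemma}\label{lem:necessary}
Fix a risk measure and $\theta>0$. If $W$ is convex for every test loss, then
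\begin{equation}\label{eq:necessary}
h(\bbP(A_\lambda))\le(1-\lambda)\,h(\bbP(A_0))+\lambda\,h(\bbP(A_1))
\end{equation}
for all $\lambda\in(0,1)$ and all closed convex sets $A_0,A_1$ of positive probability.
\end{lemma}
\begin{proof}
Let $w$ be the right-hand side, which we may suppose finite. Let $C$ be the closed convex hull of $(\{0\}\times A_0)\cup(\{1\}\times A_1)$ in $\R\times\Xi$. Its section at $\lambda$ is $A_\lambda$. Indeed, suppose that points of the convex hull converge to $(\lambda,\xi)$. Mixing them with a fixed point of $\{0\}\times A_0$ or of $\{1\}\times A_1$, with weights tending to zero, makes their first coordinate exactly $\lambda$ and preserves the limit.

Give $\R\times\Xi$ the norm $(|z|^2+\|\xi\|^2)^{1/2}$. Let $W_n$ be the function \eqref{eq:W} for the test loss $j_n=n\dist(\cdot,C)^2$. Conditioning on $A_i$ shows that $W_n(i)\le\theta h(\bbP(A_i))$ for $i=0,1$. Hence $W_n(\lambda)\le\theta w$. By \eqref{eq:mean}, there is $t_n\in\rT$ with
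\[
\bbE[(1+t_n)\,j_n(\lambda,\cdot)]+\theta\cH(t_n)\le\theta w+1/n .
\]

Fix $\eta>0$, and put $E_\eta=\{\xi:\dist((\lambda,\xi),C)\le\eta\}$ and $x=\bbP(E_\eta)$. Then $a_n:=\bbP_{t_n}(\Xi\setminus E_\eta)\le(\theta w+1)/(n\eta^2)$ tends to zero. In particular $x>0$. If $x<1$, Jensen's inequality on $E_\eta$ and on its complement gives
\[
\cH(t_n)\ge x\,\phi\Big(\frac{1-a_n}{x}\Big)+(1-x)\,\phi\Big(\frac{a_n}{1-x}\Big).
\]
Since $\phi$ is lower semicontinuous, letting $n\to\infty$ yields $h(x)\le w$. This also holds if $x=1$, because $h(1)=0$. Finally, $E_\eta$ decreases to $A_\lambda$ as $\eta\downarrow0$, and $h$ is right-continuous.
\end{proof}

\begin{remark}\label{rem:spurious}
For $\cR=\CVaR_\beta$ and $\phi$ finite near $1$, failure of \eqref{eq:necessary} produces spurious local minimizers. Each $W_n$ is finite, as one sees by conditioning on a large ball. It is continuous, since
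\[
W_n(z')\le(1+e)W_n(z)+(1+e^{-1})\,n|z-z'|^2\qquad\text{for all }e>0 .
\]
Some $W_n$ lies strictly above a chord at a point $c$ of an interval. Take this interval as $\Zad$ and minus the chord as $f_0$. Then $f_0+W_n$ has a local minimum on each side of $c$. After a small linear tilt, if necessary, their values differ.
\end{remark}

\section{Convexity analysis for the Rockafellian problem}\label{sec:convexity}

\subsection{Gaussian noise and the capped \texorpdfstring{$L^1$}{L1} penalty}

For a finite cap $\omega$, define the level maps
\[
\ell_m(v)=\max\Big\{\frac v{1+\omega},\ v-m\Big\},\qquad 0\le m\le\bar m:=\frac{\omega}{1+\omega}.
\]
The density $\varrho_{\ell_m}$ equals $1+\omega$ on $(0,m/\omega)$, $1$ on $(m/\omega,1-m)$, and $0$ on $(1-m,1)$. Thus $\ell_m$ deletes the worst outcomes, of total mass $m$, and gives their mass to the best ones as fast as the cap allows. Its cost is $\cC(\ell_m)=2m$.

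The next lemma is the only place where the size of the cap is used.

\begin{lemma}\label{lem:key}
If $\omega\le1$, then for every $b\in[0,1)$ the function
\[
T_b(m)=\int_b^1\cN^{-1}(\ell_m(v))\,dv
\]
is convex on $[0,\bar m]$.
\end{lemma}
\begin{proof}
Since $v/2\le\ell_m(v)\le v$, the function $T_b$ is finite and continuous. Let $0<m<\bar m$. We have $\ell_m(v)=v-m$ exactly when $v\ge m+m/\omega$. Differentiating under the integral gives
\[
T_b'(m)=-\int_{\max\{b,\,m+m/\omega\}}^1(\cN^{-1})'(v-m)\,dv
=\cN^{-1}\big(\max\{b-m,\ m/\omega\}\big)-\cN^{-1}(1-m).
\]
This is continuous in $m$, and it is increasing where $m/\omega\ge b-m$. Where $m/\omega<b-m$,
\[
T_b''(m)=(\cN^{-1})'(1-m)-(\cN^{-1})'(b-m).
\]
Since $\omega\le1$, in this range $m\le m/\omega<b-m<1-m$. So $b-m$ is closer to $1/2$ than $1-m$ is. The function $(\cN^{-1})'$ is symmetric about $1/2$ and increases with the distance from $1/2$. Hence $T_b''(m)\ge0$.
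\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\bbP$ be Gaussian, and let $\cH$ be the $L^1$ penalty with cap $\omega$.
\begin{enumerate}
\item If $\omega\le1$, then $(\bbP,\cH)$ has the interpolation property. For every loss, every risk measure and every $\theta>0$,
\begin{equation}\label{eq:scalar}
W(z)=\inf_{0\le m\le\bar m}\big\{\cR(Q_z\circ\ell_m)+2\theta m\big\},
\end{equation}
and the expression in braces is jointly convex in $(z,m)$. In particular, $W$ is convex.
\item If $\omega\in(1,\infty]$ and $\bbP$ is not a point mass, then for every risk measure and every $\theta>0$ there is a test loss for which $W$ is not convex.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $t\in\rT$ have finite penalty $\cH(t)=2m$. Then $t\le\omega$ and $\bbE t_+=\bbE t_-=m$. With $x=\bbP(t>0)$ we have $m\le\min\{\omega x,1-x\}\le\bar m$. For every Borel set $A$,
\[
\bbP_t(A)\le\min\{(1+\omega)\bbP(A),\ \bbP(A)+m\}.
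\]
So \eqref{eq:dominate} holds with $\ell=\ell_m$, and Lemma~\ref{lem:level}(2) gives
\begin{equation}\label{eq:lower}
Q_{z,t}\ge Q_z\circ\ell_m .
\end{equation}
Together with Lemma~\ref{lem:level}(1), this proves \eqref{eq:scalar}.

Now take $(z_0,m_0)$ and $(z_1,m_1)$ in $\rZ\times[0,\bar m]$. Put $Y_m=\cN^{-1}\circ\ell_m$, which is nondecreasing and integrable. Lemma~\ref{lem:key} says that
\[
Y_{m_\lambda}\preceq(1-\lambda)Y_{m_0}+\lambda Y_{m_1}.
\]
By Lemma~\ref{lem:quantile}(1), the function $J(z,y)=Q_z(\cN(y))$ is jointly convex. In $y$ it is nondecreasing and left-continuous, hence lower semicontinuous. We apply Lemma~\ref{lem:major} with $g=J(z_\lambda,\cdot)$, and then use the joint convexity of $J$ pointwise:
\begin{equation}\label{eq:main}
\begin{aligned}
Q_{z_\lambda}\circ\ell_{m_\lambda}=J(z_\lambda,Y_{m_\lambda})
&\preceq J\big(z_\lambda,(1-\lambda)Y_{m_0}+\lambda Y_{m_1}\big)\\
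&\le(1-\lambda)\,Q_{z_0}\circ\ell_{m_0}+\lambda\,Q_{z_1}\circ\ell_{m_1}.
\end{aligned}
\end{equation}
Applying $\cR$ gives the joint convexity in \eqref{eq:scalar}.

To obtain \eqref{eq:interp}, take $m_i=\cH(t_i)/2$, and let $\hat t$ be given by Lemma~\ref{lem:level}(1) for $z_\lambda$ and $\ell_{m_\lambda}$. Then $\cH(\hat t)\le2m_\lambda$. The second inequality in \eqref{eq:interp} follows from \eqref{eq:main} and \eqref{eq:lower}.

(2) There is a continuous affine functional $f$ on $\Xi$ whose law is standard normal. Since $\omega>1$, we can choose $y_0<y_1<0$ with $\cN(y_0)>(1+\omega)^{-1}$. For $A_i=\{f\le y_i\}$ we have $A_\lambda=\{f\le y_\lambda\}$. Inequality \eqref{eq:necessary} would then read
\[
\cN(y_\lambda)\ge(1-\lambda)\cN(y_0)+\lambda\cN(y_1).
\]
This is false, because $\cN$ is strictly convex on $(-\infty,0)$. The claim follows from Lemma~\ref{lem:necessary}.
\end{proof}

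\begin{remark}
Log-concavity is not enough in Theorem~\ref{thm:gauss}(1), however small the cap. For the uniform law on $[0,1]^2$, the sets $[0,y]^2$ have probability $y^2$. They violate \eqref{eq:necessary} for $y$ near $1$.
\end{remark}

\begin{remark}
In \cite{ABCV}, the parameter $\theta$ is varied to explore how the control depends on one's trust in the data. Under Theorem~\ref{thm:gauss}(1), the optimal control cannot jump along this path. Let $\Zad$ be a convex subset of a Hilbert space, let $f_0$ be $\alpha$-strongly convex, and let $z,z'$ be minimizers of finite value for parameters $\theta>\theta'$. The two reduced objectives differ by a function with values in $[0,\theta-\theta']$, since $2\bar m\le1$. Adding their quadratic growth inequalities gives $\alpha\|z-z'\|^2\le\theta-\theta'$.
\end{remark}

\subsection{Heavy-tailed noise and power penalties}

We now allow $\bbP$ itself to be heavy-tailed. Condition \eqref{eq:mccann} below is a form of McCann's condition.

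\begin{prop}\label{prop:mccann}
Let $\bbP$ be $s$-concave, and suppose that
\begin{equation}\label{eq:mccann}
h(M_s(x_0,x_1))\le(1-\lambda)h(x_0)+\lambda h(x_1)\qquad\text{for all }x_0,x_1>0,\ \lambda\in(0,1).
\end{equation}
Then $(\bbP,\cH)$ has the interpolation property.
\end{prop}
\begin{proof}
Let $\ell^0,\ell^1$ be the level maps given by Lemma~\ref{lem:level}(3) for $t_0,t_1$. Put $\hat\ell=M_s(\ell^0,\ell^1)$ on $(0,1]$ and $\hat\ell(0)=0$. This function is continuous, nondecreasing and locally absolutely continuous on $(0,1]$, so it is absolutely continuous on $[0,1]$. The mean $M_s$ is concave and positively homogeneous, hence superadditive. Thus for $v<v'$,
\[
\hat\ell(v')-\hat\ell(v)\ge M_s\big(\ell^0(v')-\ell^0(v),\ \ell^1(v')-\ell^1(v)\big).
\]
It follows that $\hat\ell'\ge M_s((\ell^0)',(\ell^1)')>0$ almost everywhere, and $\hat\ell$ is a level map. Since $h$ is nonincreasing, \eqref{eq:cost} and \eqref{eq:mccann} give
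\[
\cC(\hat\ell)\le(1-\lambda)\cC(\ell^0)+\lambda\cC(\ell^1)=(1-\lambda)\cH(t_0)+\lambda\cH(t_1).
\]
Lemmas~\ref{lem:quantile}(2) and~\ref{lem:level}(2) give
\[
Q_{z_\lambda}\circ\hat\ell\le(1-\lambda)\,Q_{z_0}\circ\ell^0+\lambda\,Q_{z_1}\circ\ell^1\le(1-\lambda)Q_{z_0,t_0}+\lambda Q_{z_1,t_1}.
\]
Lemma~\ref{lem:level}(1), applied to $z_\lambda$ and $\hat\ell$, provides $\hat t$.
\end{proof}

\begin{theorem}\label{thm:power}
Let $\bbP$ be any Borel probability measure on $\Xi$, and let $\cH$ be the power penalty of order $q\ge1$. The following are equivalent.
\begin{enumerate}
\item $\bbP$ is $(1-q)$-concave.
\item $(\bbP,\cH)$ has the interpolation property.
\item $W$ is convex for every loss, every risk measure and every $\theta>0$.
\item For some risk measure and some $\theta>0$, $W$ is convex for every test loss.
\end{enumerate}
\end{theorem}
\begin{proof}
With $s=1-q$, condition \eqref{eq:mccann} holds with equality. So (1) implies (2) by Proposition~\ref{prop:mccann}, and (2) implies (3) by Proposition~\ref{prop:convex}. Clearly (3) implies (4). If (4) holds, Lemma~\ref{lem:necessary} gives
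\[
h(\bbP(A_\lambda))\le h\big(M_s(\bbP(A_0),\bbP(A_1))\big).
\]
Since $h$ is strictly decreasing, (1) follows.
\end{proof}

\begin{remark}
A Student law with $\nu$ degrees of freedom, other than a point mass, satisfies these conditions exactly when $q\ge1+1/\nu$. Sufficiency was recalled in Section~\ref{sec:prelim}. For necessity, take $q>1$ and a continuous linear functional $f$ with nondegenerate law. The function $y\mapsto\bbP(f\ge y)^{1-q}$ must be convex, and it grows like $y^{\nu(q-1)}$. The case $q=1$ is then excluded too, since log-concavity implies $s$-concavity for all $s<0$. For the squared $L^2$ penalty, the borderline case is therefore the Cauchy law.
\end{remark}

\subsection{Penalties given by \texorpdfstring{$L^q$}{Lq} norms}

The theory in \cite{ABCV} places the density perturbation in $L^q$ for any $q\in(1,\infty)$. Only a narrow range of exponents is compatible with convexity for all log-concave laws.

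\begin{corollary}\label{cor:Lq}
Let $q>1$ and $\cH(t)=\bbE|t|^q$. Fix a risk measure and $\theta>0$. Then $W$ is convex for all log-concave laws and all losses if and only if $3/2\le q\le2$.
\end{corollary}
\begin{proof}
Here $\phi(r)=|r-1|^q$. For $s=0$, condition \eqref{eq:mccann} says that the $C^1$ function $y\mapsto h(e^y)$ is convex. At $r=e^{-y}\ne1$, its second derivative is $D(r)/r$, where
\[
D(r)=r^2\phi''(r)-r\phi'(r)+\phi(r)-\phi(0).
\]
For $x>0$, a direct computation gives
\begin{equation}\label{eq:D}
D(1+x)=(q-1)^2x^q+q(2q-3)x^{q-1}+q(q-1)x^{q-2}-1 .
\end{equation}

Let $3/2\le q\le2$. Then $(q-1)^2\ge(2-q)/2$ and $q(q-1)\ge q/2$. The weighted arithmetic--geometric mean inequality gives
\[
D(1+x)\ge\tfrac{2-q}2\,x^q+\tfrac q2\,x^{q-2}-1\ge0 .
\]
For $r<1$, the binomial series $\phi(r)=\sum_kc_kr^k$ has $c_k\ge0$ for $k\ge2$. Hence $D(r)=\sum_{k\ge2}(k-1)^2c_kr^k\ge0$, and Proposition~\ref{prop:mccann} applies.

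Conversely, take the log-concave density $e^\xi$ on $(-\infty,0)$ and the sets $(-\infty,y]$. By Lemma~\ref{lem:necessary}, $y\mapsto h(e^y)$ must be convex for $y<0$, so $D\ge0$ on $(1,\infty)$. By \eqref{eq:D}, $D(2)=2q(2q-3)$, which is negative for $q<3/2$. For $q>2$, we have $D(1+x)\to-1$ as $x\downarrow0$.
\end{proof}

\section{The alternating-direction method under corruption}\label{sec:adi}

In a computation, $\bbP$ is replaced by a data law $\bbD$, such as the empirical measure of a corrupted sample. The reduced objective for $\bbD$ need not be convex. We show that the convexity of the reduced objective for $\bbP$ still governs the iteration. In this section $\cR$ is the smoothed $\CVaR_\beta$ in \eqref{eq:smoothed}.

\begin{assump}[Smooth setting]\label{as:smooth}\hfill
\begin{enumerate}
\item Either $\bbP$ is Gaussian and $\cH$ is the $L^1$ penalty with cap $1$, or $\bbP$ is $(-1)$-concave and $\phi(r)=(r-1)^2$.
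\item $\rZ$ is a Hilbert space, and $\Zad$ is a nonempty closed convex subset of $\{\|z\|\le R\}$. The function $f_0:\Zad\to\R$ is lower semicontinuous and $\alpha$-strongly convex, with $\alpha>0$.
\item $j$ is a loss. There is a Borel set $\Xi_0$ with $\bbP(\Xi_0)=1$ such that, for each $\xi\in\Xi_0$, the function $j(\cdot,\xi)$ is finite and has an $L$-Lipschitz gradient on $\rZ$.
\item $c_0$ is a number with $\bbP(j(0,\cdot)\le c_0)\ge1/2$.
\end{enumerate}
\end{assump}

We call a Borel probability measure $\bbD$ \emph{admissible} if $\bbD(\Xi_0)=1$ and $\bbD(j(0,\cdot)\le c_0)\ge1/2$. No moment condition is imposed. We define $\Phi_\bbD$ and $W_\bbD$ by replacing $\bbP$ with $\bbD$ throughout, including in $\rT$ and $\cH$, and we put $F_\bbD=f_0+W_\bbD$. Starting from any $z_0\in\Zad$, the alternating-direction method is
\begin{equation}\label{eq:adi}
t_k\in\argmin_t\Phi_\bbD(z_k,t),\qquad z_{k+1}=\argmin_{z\in\Zad}\Phi_\bbD(z,t_k).
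\end{equation}
As in the formulation of \cite[Section 6]{ABCV}, the minimization over $\gamma$ is part of $\Phi_\bbD$.

Let $\rB=\{\|z\|\le R+1\}$. Since $j\ge0$ has an $L$-Lipschitz gradient, on $\Xi_0$ we have
\begin{equation}\label{eq:selfbound}
\|\nabla_zj\|^2\le2Lj,\qquad \sqrt{j(z',\xi)}\le\sqrt{j(z,\xi)}+\sqrt{L/2}\,\|z'-z\| .
\end{equation}
Below, a \emph{constant} depends only on $\beta,\theta,\delta,L,R$ and $c_0$.

\subsection{Localization}

Optimal perturbations discard every scenario whose loss exceeds a fixed level. As a result, $W_\bbD$ depends on $\bbD$ only through bounded functions.

\begin{lemma}\label{lem:local}
There are constants $\bar w,\bar c,C_0$ such that the following holds for every admissible $\bbD$ and every $z\in\rB$.
\begin{enumerate}
\item $0\le W_\bbD(z)\le\bar w$, and the infimum defining $W_\bbD(z)$ is attained.
\item Every optimal $t$ equals $-1$, $\bbD$-almost everywhere on $\{j(z,\cdot)>\bar c\}$.
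\item $|W_\bbD(z)-W_\bbP(z)|\le C_0\,\mathrm d(\bbD,\bbP)$, where
\begin{equation}\label{eq:discrepancy}
\mathrm d(\bbD,\bbP)=\sup_{z'\in\rB,\ 0\le c\le\bar c}\Big|\int\big(c-j(z',\cdot)\big)_+\,d(\bbD-\bbP)\Big| .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=1+t$ and $X=j(z,\cdot)$. Then $W_\bbD(z)$ is the infimum of
\begin{equation}\label{eq:joint}
\gamma+\bbE_\bbD\big[r\,p_\delta(X-\gamma)+\theta\phi(r)\big]
\end{equation}
over $\gamma\in\R$ and probability densities $r$. Let $E_0=\{j(0,\cdot)\le c_0\}\cap\Xi_0$. By \eqref{eq:selfbound}, $X\le c_1$ on $E_0$ for a constant $c_1$. The density $\mathbf 1_{E_0}/\bbD(E_0)$ is at most $2$ and has penalty at most $1$. Using it with $\gamma=c_1$ gives $W_\bbD(z)\le\bar w:=c_1+p_\delta(0)+\theta$.

Since $p_\delta(y)\ge\max\{0,\kappa y\}$ and $X\ge0$, the quantity \eqref{eq:joint} is at least $\max\{\gamma,(1-\kappa)\gamma\}\ge0$. It therefore exceeds $\bar w$ unless $|\gamma|\le\Gamma$, for a constant $\Gamma$.

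Define $\psi(y)=\min_{r\ge0}\{ry+\theta\phi(r)\}$. In the two cases of Assumption~\ref{as:smooth}(1),
\[
\psi(y)=\min\{2y+\theta,\ y,\ \theta\}\qquad\text{and}\qquad\psi(y)=\theta-\frac{(2\theta-y)_+^2}{4\theta},
\]
respectively. In both, $\psi$ is concave and nondecreasing, equals $\theta$ on $[2\theta,\infty)$, and has slope at least $2$ on $(-\infty,-2\theta]$. The minimizing values of $r$ form the interval $[\psi'_+(y),\psi'_-(y)]$.

Fix $|\gamma|\le\Gamma$. Put $Y=p_\delta(X-\gamma)\ge0$ and $\Lambda=p_\delta(c_1+\Gamma)+2\theta$. The concave function $\mu\mapsto\mu+\bbE_\bbD\psi(Y-\mu)$ is increasing for $\mu\le-2\theta$. For $\mu\ge\Lambda$, its right derivative is at most $1-2\bbD(E_0)\le0$. So it has a maximizer $\mu^\star\in[-\Lambda,\Lambda]$, at which
\[
\bbE_\bbD\psi'_+(Y-\mu^\star)\le1\le\bbE_\bbD\psi'_-(Y-\mu^\star).
\]
Some convex combination of $\psi'_\pm(Y-\mu^\star)$ is therefore a probability density. For any probability density $r$,
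\[
\bbE_\bbD[rY+\theta\phi(r)]=\mu^\star+\bbE_\bbD[r(Y-\mu^\star)+\theta\phi(r)]\ge\mu^\star+\bbE_\bbD\psi(Y-\mu^\star).
\]
Equality holds exactly when $\psi'_+(Y-\mu^\star)\le r\le\psi'_-(Y-\mu^\star)$ almost everywhere. Consequently
\begin{equation}\label{eq:dual}
W_\bbD(z)=\min_{|\gamma|\le\Gamma}\ \max_{|\mu|\le\Lambda}\big\{\gamma+\mu+\bbE_\bbD\,g_{\gamma,\mu}(X)\big\},\qquad g_{\gamma,\mu}(x)=\psi\big(p_\delta(x-\gamma)-\mu\big).
\end{equation}
The outer minimum is attained by continuity. This proves (1).

Put $\bar c=\Gamma+\Lambda+2\theta$. An optimal $r$, together with a minimizing $\gamma$, is optimal for \eqref{eq:joint}. On $\{X>\bar c\}$ we have $Y-\mu^\star>2\theta$, so the equality condition forces $r=0$. This proves (2).

For (3), let $g=g_{\gamma,\mu}$ with $|\gamma|\le\Gamma$ and $|\mu|\le\Lambda$. Then $g=\theta$ on $[\bar c,\infty)$. The right derivative $g'_+$ is the product of a nonincreasing function with values in $[0,\psi'_-(-\Lambda)]$ and a nondecreasing function with values in $[0,\kappa]$. Its total variation is thus at most $C_0:=2\kappa\psi'_-(-\Lambda)$. Since
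\[
g(x)=\theta+\int_{(0,\bar c]}(c-x)_+\,dg'_+(c)\qquad(x\ge0),
\]
we obtain $|\bbE_\bbD g(X)-\bbE g(X)|\le C_0\,\mathrm d(\bbD,\bbP)$. Now compare \eqref{eq:dual} for $\bbD$ and for $\bbP$, which is admissible too.
\end{proof}

\subsection{Global convergence}

By Theorems~\ref{thm:gauss} and~\ref{thm:power}, $W_\bbP$ is convex. It is bounded on $\rB$, hence continuous and subdifferentiable in the interior of $\rB$. In particular, $F_\bbP$ has a unique minimizer $z^\star$ on $\Zad$.

\begin{theorem}\label{thm:adi}
Suppose that Assumption~\ref{as:smooth} holds. There are $K$ and $C$, depending only on $\beta,\theta,\delta,L,R,c_0$, with the following property. For every admissible $\bbD$ and every $z_0\in\Zad$, the iteration \eqref{eq:adi} is well defined. Its global optimality gap
\[
e_k=\Phi_\bbD(z_k,t_k)-\inf_{z\in\Zad,\,t}\Phi_\bbD(z,t)
\]
satisfies
\begin{equation}\label{eq:rate}
e_k\le\Big(1-\frac{\alpha}{2(\alpha+K)}\Big)^ke_0+C\Big(1+\frac1\alpha\Big)\mathrm d(\bbD,\bbP).
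\end{equation}
Moreover, $\frac\alpha2\|z_k-z^\star\|^2\le e_k+C\,\mathrm d(\bbD,\bbP)$. In particular, for $\bbD=\bbP$ the iterates converge linearly to the global minimizer.
\end{theorem}
\begin{proof}
Let $\Delta=\sup_\rB|W_\bbD-W_\bbP|$. By Lemma~\ref{lem:local}, $\Delta\le\min\{\bar w,\ C_0\,\mathrm d(\bbD,\bbP)\}$.

\emph{Step 1: a smooth upper model.} The perturbation $t_k$ exists by Lemma~\ref{lem:local}(1). Let $r_k=1+t_k$, let $\gamma_k$ minimize \eqref{eq:joint} at $(z_k,r_k)$, and define
\[
U_k(z)=\gamma_k+\bbE_\bbD\big[r_k\,p_\delta(j(z,\cdot)-\gamma_k)+\theta\phi(r_k)\big].
\]
Then $W_\bbD\le U_k$, with equality at $z_k$.

Almost everywhere on $\{r_k>0\}$ we have $j(z_k,\cdot)\le\bar c$. On that set, \eqref{eq:selfbound} gives $j(z,\cdot)\le c_2$ and $\|\nabla_zj(z,\cdot)\|^2\le2Lc_2$ for all $z\in\rB$, with a constant $c_2$. Since $0\le p_\delta'\le\kappa$, $0\le p_\delta''\le\kappa/(4\delta)$ and $\bbE_\bbD r_k=1$, the gradient of $U_k$ is $K$-Lipschitz on $\rB$, where
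\[
K:=\max\Big\{\kappa L+\frac{\kappa Lc_2}{2\delta},\ 4\bar w\Big\}.
\]
With $g_k=\nabla U_k(z_k)$, this gives
\begin{equation}\label{eq:upper}
W_\bbD(z)\le U_k(z)\le W_\bbD(z_k)+\langle g_k,z-z_k\rangle+\tfrac K2\|z-z_k\|^2\qquad(z\in\rB).
\end{equation}
The risk term of $\Phi_\bbD(\cdot,t_k)$ is convex and bounded on $\rB$, hence continuous on $\Zad$. So $z_{k+1}$ exists and is unique, and
\begin{equation}\label{eq:descent}
F_\bbD(z_{k+1})\le\Phi_\bbD(z_{k+1},t_k)\le f_0(z)+U_k(z)\qquad(z\in\Zad).
\end{equation}

\emph{Step 2: the slope of the model is almost a global subgradient.} Let $g^\circ\in\partial W_\bbP(z_k)$. For $\|y\|\le1$, the subgradient inequality and \eqref{eq:upper} give
\[
W_\bbP(z_k)+\langle g^\circ,y\rangle-\Delta\le W_\bbD(z_k+y)\le W_\bbP(z_k)+\Delta+\langle g_k,y\rangle+\tfrac K2\|y\|^2 .
\]
Take $y$ in the direction of $g^\circ-g_k$, with $\|y\|=2\sqrt{\Delta/K}\le1$. If $\Delta=0$, let $y\to0$ instead. We obtain $\|g^\circ-g_k\|\le2\sqrt{K\Delta}$. Hence, for $z\in\Zad$ and $d=\|z-z_k\|$,
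\begin{equation}\label{eq:slope}
\begin{aligned}
\langle g_k,z-z_k\rangle&\le W_\bbP(z)-W_\bbP(z_k)+2\sqrt{K\Delta}\,d\\
&\le W_\bbD(z)-W_\bbD(z_k)+\Big(2+\frac{4K}\alpha\Big)\Delta+\frac\alpha4d^2 .
\end{aligned}
\end{equation}

\emph{Step 3: contraction.} Let $\tau=\alpha/(2(\alpha+K))$, and apply \eqref{eq:descent} at the point $z_k+\tau(z-z_k)$. Strong convexity of $f_0$, \eqref{eq:upper} and \eqref{eq:slope} yield
\[
F_\bbD(z_{k+1})\le(1-\tau)F_\bbD(z_k)+\tau F_\bbD(z)+\tau\Big(2+\frac{4K}\alpha\Big)\Delta+\tau d^2\Big(\frac\alpha4-\frac{\alpha(1-\tau)}2+\frac{K\tau}2\Big).
\]
The last bracket vanishes by the choice of $\tau$. Since $\Phi_\bbD(z_k,t_k)=F_\bbD(z_k)$, taking the infimum over $z$ gives
\[
e_{k+1}\le(1-\tau)e_k+\tau(2+4K/\alpha)\Delta .
\]
This implies \eqref{eq:rate}. Finally, strong convexity of $F_\bbP$ gives
\[
\tfrac\alpha2\|z_k-z^\star\|^2\le F_\bbP(z_k)-F_\bbP(z^\star)\le e_k+2\Delta .\qedhere
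\]
\end{proof}

\begin{remark}
By \eqref{eq:dual}, the $t$-step reduces to a problem in two scalars. One may instead freeze $\gamma$ during this step, which makes it a linear program for the $L^1$ penalty. For $\bbD=\bbP$, every fixed point of that variant is also a global minimizer. To see this, apply Theorem~\ref{thm:gauss} or~\ref{thm:power} with $\cR=\bbE$, control $(z,\gamma)$ and loss $p_\delta(j-\gamma)$. The infimum of \eqref{eq:joint} over $r$ is then convex in $(z,\gamma)$. At a fixed point it is touched from above by a differentiable model as in Step 1, with $\Gamma$ enlarged if necessary. The two functions have the same gradient there, so the optimality condition for the $(z,\gamma)$-step is the global one.
\end{remark}

\section{Particular cases}\label{sec:cases}

\subsection{Linear state equations with random data}

Let $\rZ$ and $\rU$ be separable Hilbert spaces. For a well-posed linear PDE with a random source, boundary value or initial value, the state has the form $Sz+S_0\xi$, with bounded linear maps $S:\rZ\to\rU$ and $S_0:\Xi\to\rU$. Every nonnegative, convex and lower semicontinuous function of the state is a loss. For the tracking loss
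\begin{equation}\label{eq:tracking}
j(z,\xi)=\tfrac12\|Sz+S_0\xi-u_\star\|_\rU^2,
\end{equation}
Assumption~\ref{as:smooth}(3) holds with $\Xi_0=\Xi$ and $L=\|S\|^2$. A random target can be absorbed into $S_0\xi$.

\begin{corollary}\label{cor:sample}
Let $j$ be given by \eqref{eq:tracking}, and suppose that Assumption~\ref{as:smooth}(1)--(2) holds. Fix $\veps_0\in(0,1/2)$, and choose $c_0$ with $\bbP(j(0,\cdot)\le c_0)\ge1/2+\veps_0$. Let $\veps\ge0$, $\eta\in(0,1)$ and $N$ satisfy
\[
\bar\veps:=\veps+\sqrt{\ln(2/\eta)/N}\le\veps_0 .
\]
Draw $N$ independent samples from $\bbP$. With probability at least $1-\eta$, the following holds for every empirical measure $\bbD$ obtained by replacing at most $\veps N$ samples with arbitrary points of $\Xi$, and for every starting point $z_0\in\Zad$:
\[
e_k\le\Big(1-\frac{\alpha}{2(\alpha+K)}\Big)^ke_0+C\Big(1+\frac1\alpha\Big)\bar\veps\qquad\text{for all }k .
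\]
The constants $K$ and $C$ depend only on $\beta,\theta,\delta,\|S\|,R$ and $c_0$.
\end{corollary}
\begin{proof}
Let $\bbP_N$ be the uncorrupted empirical measure, and put $y=u_\star-S_0\xi$. For $z\in\rB$ and $0\le c\le\bar c$, the function $(c-j(z,\xi))_+$ vanishes unless $\|y\|\le\bar y:=\sqrt{2\bar c}+\|S\|(R+1)$. Hence it equals $\langle a,V(\xi)\rangle_+$, where
\[
a=\big(c-\tfrac12\|Sz\|^2,\ Sz,\ -1\big),\qquad V(\xi)=\big(1,\ y,\ \tfrac12\|y\|^2\big)\mathbf 1_{\{\|y\|\le\bar y\}} .
\]
Both vectors lie in the Hilbert space $\R\times\rU\times\R$ and have norm at most a constant $c_3$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\bbE\,\mathrm d(\bbP_N,\bbP)\le\frac{4c_3}{N}\,\bbE\Big\|\sum_{i=1}^N\sigma_iV(\xi_i)\Big\|\le\frac{4c_3^2}{\sqrt N}.
\]

The integrands in \eqref{eq:discrepancy} take values in $[0,\bar c]$. Put $\zeta=\sqrt{\ln(2/\eta)/(2N)}$. By the bounded differences inequality and Hoeffding's inequality, with probability at least $1-\eta$,
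\[
\mathrm d(\bbP_N,\bbP)\le4c_3^2N^{-1/2}+\bar c\,\zeta\qquad\text{and}\qquad\bbP_N(j(0,\cdot)\le c_0)\ge\tfrac12+\veps_0-\zeta .
\]
Replacing $\veps N$ points changes the first quantity by at most $\bar c\,\veps$ and the second by at most $\veps$. So every such $\bbD$ is admissible, and $\mathrm d(\bbD,\bbP)$ is at most a constant times $\bar\veps$. Now apply Theorem~\ref{thm:adi}.
\end{proof}

The bound is uniform over spatial meshes and truncations of the noise, provided that $\|S\|$, $R$ and $c_0$ stay bounded.

\subsection{State constraints}

Let $\rU_{\mathrm{ad}}\subset\rU$ be closed and convex. Set the loss to $+\infty$ whenever $Sz+S_0\xi\notin\rU_{\mathrm{ad}}$. Assumption~\ref{as:loss} still holds, and the relaxed problem imposes the state constraint almost surely under the perturbed law. Theorems~\ref{thm:gauss} and~\ref{thm:power} show that this problem is convex under their respective hypotheses. For Gaussian noise, the unrelaxed constraint is often infeasible. With the $L^1$ penalty, any perturbation of finite risk equals $-1$ on the set of violations, so
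\[
\bbP(Sz+S_0\xi\notin\rU_{\mathrm{ad}})\le\frac{W(z)}{2\theta}.
\]
This gives a convex model for the state-constrained extension suggested in \cite[Section 7]{ABCV}. Theorem~\ref{thm:adi} does not apply to it, since the loss is not smooth.

\subsection{Random coefficients and optimal design}

Let $\Omega$ be a bounded domain, $\rZ=L^2(\Omega)$, $\Xi=C(\overline\Omega)$ and $u_\star\in H_0^1(\Omega)$. For a coefficient $\xi\ge a_{\min}>0$, let $u\in H_0^1(\Omega)$ solve $-\nabla\cdot(\xi\nabla u)=z$. The energy-norm tracking error is
\[
j(z,\xi)=\frac12\int_\Omega\xi\,|\nabla(u-u_\star)|^2=\sup_{w\in H_0^1(\Omega)}\int_\Omega\Big(zw-\xi\,\nabla u_\star\cdot\nabla w-\frac\xi2|\nabla w|^2\Big).
\]
This is a supremum of continuous linear functions of $(z,\xi)$. Extended by $+\infty$ outside $\Xi_0=\{\xi\ge a_{\min}\}$, it is a loss. Its gradient in $z$ is $u-u_\star$, which is Lipschitz in $z$ uniformly on $\Xi_0$. The usual uniformly elliptic affine expansions with infinitely many independent uniform coefficients have log-concave laws. So Theorems~\ref{thm:power} and~\ref{thm:adi} apply to them with the squared $L^2$ penalty.

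The roles of the coefficient and the load can be exchanged. For a nonnegative thickness $z\in L^\infty(\Omega)$ and a random load $\xi\in H^{-1}(\Omega)$, the compliance
\[
j(z,\xi)=\sup_{w\in H_0^1(\Omega)}\Big\{2\langle\xi,w\rangle-\int_\Omega z\,|\nabla w|^2\Big\}
\]
is again a loss. The results of Section~\ref{sec:convexity} therefore cover relaxed risk-averse variable-thickness design.

\section{Conclusions}\label{sec:conclusions}

For jointly convex losses, whether Rockafellian relaxation always preserves convexity is decided by the law and the penalty. The risk measure, the penalty parameter and the dimension play no role. For Gaussian noise, the $L^1$ penalty preserves convexity up to the cap $t\le1$ and no further. A power penalty of order $q$ preserves it exactly for the $(1-q)$-concave laws. In the smooth setting, the alternating-direction method is therefore a global method, and its error on corrupted data is controlled by the discrepancy \eqref{eq:discrepancy}.

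Three questions remain open. The first is to find a substitute for joint convexity that covers $L^2$ tracking with a random operator. Some assumption on the dependence on $\xi$ is needed, since any finite scenario problem can be encoded through a partition of an atomless sample space. The second is to characterize all laws for which the capped $L^1$ penalty has the interpolation property. The third is to include the perturbations of the support studied in \cite{ABCV}.

\begin{thebibliography}{ABCV26}

\bibitem[AGS08]{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem[ABCV26]{ABCV} H. Antil, A. J. Bustos, S. P. Carney, and B. Venegas, \emph{Risk-averse optimization under distributional uncertainty with Rockafellian relaxation}, arXiv:2604.00226, 2026.

\bibitem[ACDR24]{ACDR} H. Antil, S. P. Carney, H. D\'iaz, and J. O. Royset, \emph{Rockafellian relaxation for PDE-constrained optimization with distributional uncertainty}, arXiv preprint, 2024.

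\bibitem[AD20]{AD} A. Aravkin and D. Davis, \emph{Trimmed statistical estimation via variance reduction}, Math. Oper. Res. \textbf{45} (2020).

\bibitem[Bog98]{Bog} V. I. Bogachev, \emph{Gaussian measures}, American Mathematical Society, 1998.

\bibitem[Bor74]{Bor74} C. Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974), 239--252.

\bibitem[Bor75]{Bor75} C. Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. \textbf{6} (1975), 111--136.

\bibitem[CJ24]{CJ} R. Caprio and A. M. Johansen, \emph{Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality}, arXiv preprint, 2024.

\bibitem[Ehr83]{Ehr} A. Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. \textbf{53} (1983), 281--301.

\bibitem[JX24]{JX} N. Jiang and W. Xie, \emph{On tractability, complexity, and mixed-integer convex programming representability of distributionally favorable optimization}, arXiv:2401.17899, 2024.

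\bibitem[KS16]{KS} D. P. Kouri and T. M. Surowiec, \emph{Risk-averse PDE-constrained optimization using the conditional value-at-risk}, SIAM J. Optim. \textbf{26} (2016), 365--396.

\bibitem[Kus01]{Kus} S. Kusuoka, \emph{On law invariant coherent risk measures}, Adv. Math. Econ. \textbf{3} (2001), 83--95.

\bibitem[Kwa94]{Kwa} S. Kwapie\'n, \emph{A remark on the median and the expectation of convex functions of Gaussian vectors}, Probability in Banach Spaces 9, Birkh\"auser, 1994, pp.~271--272.

\bibitem[LT91]{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

\bibitem[LY26]{LY} Y. Liang and X. Yu, \emph{Risk-averse inference-time diffusion model alignment with finite-sample guarantees}, arXiv:2610.17579, 2026.

\bibitem[LP23]{LP} J. Liu and J.-S. Pang, \emph{Risk-based robust statistical learning by stochastic difference-of-convex value-function optimization}, Oper. Res. \textbf{71} (2023).

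\bibitem[Mai13]{Mai} J. Mairal, \emph{Optimization with first-order surrogate functions}, Proceedings of the 30th International Conference on Machine Learning, 2013.

\bibitem[McC97]{McC} R. J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math. \textbf{128} (1997), 153--179.

\bibitem[MGM26]{MGM} X. Meng, A. G\'omez, and R. Mazumder, \emph{Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements}, arXiv:2604.11584, 2026.

\bibitem[Oht16]{Ohta} S. Ohta, \emph{$(K,N)$-convexity and the curvature-dimension condition for negative $N$}, J. Geom. Anal. \textbf{26} (2016), 2067--2096.

\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem[Pr\'e95]{Pre95} A. Pr\'ekopa, \emph{Stochastic programming}, Kluwer, 1995.

\bibitem[RU00]{RU} R. T. Rockafellar and S. Uryasev, \emph{Optimization of conditional value-at-risk}, J. Risk \textbf{2} (2000), no.~3.

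\bibitem[RCE25]{RCE} J. O. Royset, L. L. Chen, and E. Eckstrand, \emph{Rockafellian relaxation and stochastic optimization under perturbations}, Math. Oper. Res. \textbf{50} (2025).

\end{thebibliography}

\end{document}
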